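# Tight Sample Complexity of Nonconvex Local SGD with Adaptive Batch Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive batch size strategies for Local SGD aim to avoid the generalization gap of large-batch training, yet their guarantees concern the training loss. We determine how many training examples Local SGD needs to bring the *population* gradient norm down to $\varepsilon$, in the worst case over $L$-smooth nonconvex losses of unrestricted dimension. Let every global batch have size at least $b$. With bounded gradient noise and batches sampled with replacement, the answer is $\Theta(\varepsilon^{-3}(b+\varepsilon^{-2}))$. The best rate in the sample size $n$ is therefore $n^{-1/5}$, and the exact norm test with early stopping attains it for fixed numbers of workers and local steps. Under bounded variance alone, the answer is $\varepsilon^{-4}(b+\varepsilon^{-2})$ up to a logarithm. With shuffled epochs, it is $\Theta(\varepsilon^{-2}(b+\varepsilon^{-2}))$, the same as for a single pass.

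The lower bounds allow adaptive batch sizes, adaptive learning rates up to $2/L$, and up to a small multiple of $\varepsilon^{-2}$ local steps per round. They do not cover momentum. The stated rates take $b$ and the number of workers to be polynomial in $1/\varepsilon$. Under sampling with replacement the number of steps is polynomial too. Under shuffling it is unlimited, provided the learning rates of the first epoch are not exponentially small.

## 1 Introduction

Data-parallel training favors large batches, since they keep the workers busy and reduce the number of synchronizations. Models trained with large batches, however, often perform worse on new data (Keskar et al., 2017). Proposed remedies include training for longer (Hoffer et al., 2017), taking local steps (Lin et al., 2020), and letting the batch size grow. Lau et al. (2024) combine the last two. They run Local SGD with batch sizes set by the *norm test* of Byrd et al. (2012), prove that the training gradient converges to zero, and report experiments in which the method generalizes better than a constant large batch. Their theorems leave the question of generalization open, because workers that sample repeatedly from one training set may converge to a point that is stationary only for that set.

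This paper addresses the following question:

> *How much data does Local SGD need to reach a stationary point of the population risk, and how does the answer depend on its batch sizes?*

**Contributions.** We answer it in the worst case over smooth nonconvex losses, with no restriction on the dimension. Let $b$ be a lower bound on the global batch sizes.

(i) We give a population guarantee for the exact-variance method of Lau et al. (2024), stopped early. With batches sampled with replacement, and with fixed numbers of workers and local steps, $O(\varepsilon^{-3}(b+\varepsilon^{-2}))$ examples suffice under bounded noise. Under bounded variance, $O(\varepsilon^{-4}(b+\varepsilon^{-2}))$ suffice (Theorem 1).

(ii) We show that the first bound is optimal up to a constant, and the second up to a logarithm, among polynomial-size runs of Local SGD with learning rates at most $2/L$ and at most a small multiple of $\varepsilon^{-2}$ local steps per round (Theorem 2). Batch sizes, learning rates and averaging times may all be adaptive. With one worker, this identifies $n^{-1/5}$ as the worst-case rate of minibatch SGD with replacement under bounded noise. A single pass without replacement achieves $n^{-1/4}$.

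(iii) We prove a lower bound of order $\varepsilon^{-2}(b+\varepsilon^{-2})$ for the same family when it trains in epochs, provided the first epoch does not use exponentially small learning rates (Theorem 3). It holds for any number of epochs and is matched by a single pass.

In each case the critical batch size has the order of $\sigma^2/\varepsilon^2$, where $\sigma^2$ bounds the gradient variance. This is the size that the norm test requests at gradient norm $\varepsilon$. Below it, the batch size does not affect the order of the worst-case data requirement. Above it, the requirement grows in proportion to the batch size.

## 2 Related Work

**Adaptive batch sizes and local steps.** Byrd et al. (2012) and Bollapragada et al. (2018) choose batch sizes by comparing gradient noise with gradient length. McCandlish et al. (2018) use a similar ratio to predict when larger batches stop saving steps. Lau et al. (2024) extend the norm test to Local SGD. Our descent lemma follows their analysis and that of Stich and Karimireddy (2020). Gu et al. (2023) study the generalization of Local SGD through its drift near a manifold of minimizers.

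**Complexity with fresh examples.** Single-pass SGD finds an $\varepsilon$-stationary point with $O(\varepsilon^{-4})$ examples (Ghadimi and Lan, 2013). Variance reduction lowers this to $O(\varepsilon^{-3})$ for smooth losses (Fang et al., 2018). Drori and Shamir (2020) and Arjevani et al. (2023) prove lower bounds on the number of gradient evaluations. Such bounds do not determine the size of a training set that may be reused, a distinction studied for convex problems by Foster et al. (2019).

**Generalization for nonconvex losses.** Uniform convergence of gradients gives dimension-dependent bounds (Mei et al., 2018). Stability arguments avoid the dimension (Hardt et al., 2016). The closest result we know is that of Lei (2023), who obtains the population rate $O(n^{-1/6})$ for SGD with replacement on smooth Lipschitz losses. That argument uses the fact that SGD does not depend on examples it has not drawn. We use the same fact, improve the rate to $n^{-1/5}$, and prove a matching lower bound. To handle data-dependent batch sizes we add a description-length argument in the manner of Dwork et al. (2015).

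**Overfitting by gradient methods.** In nonsmooth stochastic convex optimization, overfitting has been established for full-batch methods (Amir et al., 2021a,b) and for multi-pass SGD (Sekhari et al., 2021; Vansover-Hager et al., 2025). In that setting, suitably tuned SGD with replacement still attains the optimal rate (Koren et al., 2022). Livni (2022) gives lower bounds on the data needed to answer adaptive gradient queries.

Our construction borrows three ideas: coordinates associated with sets of examples (Feldman, 2016), an iterate that records the training set (Schliserman et al., 2024), and a chain of successively activated blocks (Carmon et al., 2020). The additional work is to force every admissible schedule to record many examples, and to make a faint record affect losses whose smoothness is bounded.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_z$ for a standard basis vector. Inequalities between vectors are entrywise. The coordinates of $(\mathbb R^N)^{\otimes j}$ are indexed by tuples in $[N]^j$.

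### 3.1 Problem Formulation

The training set $S=(z_1,\dots,z_n)$ consists of independent examples from a distribution $\mathbb P$. For a loss $f(\cdot;z)\colon\mathbb R^d\to\mathbb R$, the population and training risks are

$$
F(x)=\mathbb E_{z\sim\mathbb P}f(x;z),\qquad \widehat F(x)=\frac1n\sum_{i=1}^n f(x;z_i).
$$

The goal is a point $x$ with $\|\nabla F(x)\|\le\varepsilon$. All $M$ workers have access to $S$, as in the homogeneous setting of Lau et al. (2024).

### 3.2 Local SGD and Sampling Schemes

All workers start at $x_0$. At step $k$, worker $m$ draws $b_k^m\ge1$ indices from $[n]$ and computes the mean $g_k^m$ of the corresponding gradients at $x_k^m$. Then

$$
x_{k+1}^m=\begin{cases}\frac1M\sum_{m'=1}^M\big(x_k^{m'}-\alpha_kg_k^{m'}\big)&\text{if step $k$ ends a round},\\ x_k^m-\alpha_kg_k^m&\text{otherwise}.\end{cases}
$$

The *global batch size* is $\sum_m b_k^m$. Taking $M=1$ gives minibatch SGD. We consider two ways of drawing indices.

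- *Sampling with replacement.* Every index is uniform on $[n]$ and independent of the past.
- *Epoch sampling.* The first $n$ draws, listed by step and then by worker, form a permutation of $[n]$. Later draws are arbitrary. This includes random reshuffling and cyclic orders.

## 4 Adaptive Rules for Local SGD

### 4.1 The Norm Test

Let $\widehat V(x)=\frac1n\sum_i\|\nabla f(x;z_i)-\nabla\widehat F(x)\|^2$. Under sampling with replacement, the exact local norm test with tolerance $\eta\in(0,1)$ reads

$$
\widehat V(x_k^m)/b_k^m\le\eta^2\|\nabla\widehat F(x_k^m)\|^2. \tag{1}
$$

The *norm test method with floor $b$* uses rounds of $H$ steps and the learning rate $\alpha=1/(10L(HM+\eta^2))$ of Lau et al. (2024), where $L$ is the smoothness constant. Its batch sizes are the smallest that are equal across workers, nondecreasing in $k$, at least $b/M$, and satisfy (1). It stops at the first iterate $x_{\rm out}=x_k^m$ with $\|\nabla\widehat F(x_{\rm out})\|\le\varepsilon/2$.

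### 4.2 General Rules

A *rule* chooses $\alpha_k$ and the sizes $b_k^m$ before the indices of step $k$ are drawn. It also decides when rounds end. It may be randomized, and may use the entire past, the training set, and even $\mathbb P$.

**Definition 1.** A rule is *$(b,\tau)$-admissible* if every global batch size is at least $b$, every $\alpha_k$ lies in $[0,2/L]$, and $L\sum_k\alpha_k\le\tau$ within each round.

We will take $\tau$ proportional to $L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial risk. By comparison, the norm test method has $\tau\le1/10$. For $M=1$ the condition on rounds is no restriction once $\tau\ge2$. The class also includes batch sizes chosen by the approximate tests used in practice.

## 5 Generalization Analysis

**Assumption 1 (Smooth losses).** Every $f(\cdot;z)$ is nonnegative and has an $L$-Lipschitz gradient, and $F(x_0)\le\Delta$.

**Assumption 2 (Gradient noise).** For some $\sigma>0$ and $G\in[\sigma,\infty]$, and for all $x$,

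$$
\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2,\qquad \sup_z\|\nabla f(x;z)-\nabla F(x)\|\le G.
$$

The case $G=\infty$ assumes bounded variance only. Throughout, $\varepsilon\le\sigma\le\sqrt{L\Delta}$, and

$$
T=\frac{L\Delta}{\varepsilon^2},\qquad b_\star=\frac{\sigma^2}{\varepsilon^2},\qquad \Gamma=\min\Big\{\frac G\varepsilon,\,T\Big\}.
$$

The proofs of the following results are in Appendix B.

**Theorem 1 (Norm test; upper bound).** *Suppose that Assumptions 1 and 2 hold and that batches are sampled with replacement. There is a constant $C$, depending only on $M,H,\eta$, such that if*

$$
n\ge C\,T\,\Gamma\,(b+b_\star+\Gamma),
$$

*then, with probability at least $0.9$, the norm test method with floor $b$ stops within $CT$ steps and $\|\nabla F(x_{\rm out})\|\le\varepsilon$.*

**Theorem 2 (Sampling with replacement; lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le c\sigma$, and let $n,M,K,b$ be positive integers with $\Lambda:=\log(200nMK)\le cT$ and*

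$$
n\le c\,T\,(b+b_\star)\min\Big\{\frac G\varepsilon,\,\frac T\Lambda\Big\}.
$$

*Then there is a problem satisfying Assumptions 1 and 2 on which every $(b,cT)$-admissible rule that samples with replacement has, with probability at least $0.97$,*

$$
\|\nabla F(x_k^m)\|>\varepsilon\qquad\text{for all }k\le K\text{ and }m\in[M].
$$

**Theorem 3 (Epoch sampling; lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le c\sigma$, $\log(200nM)\le cT$, and*

$$
n\le c\,T\,(b+b_\star).
$$

*Then there is a problem satisfying Assumptions 1 and 2 with $G=\sigma$ on which the following holds. Every $(b,cT)$-admissible rule that uses epoch sampling, with $L\alpha_k/b_k^m\ge e^{-cT}$ during the first $n$ draws, has, with probability at least $0.99$,*

$$
\|\nabla F(x_k^m)\|>\varepsilon\qquad\text{for all }k\ge0\text{ and }m\in[M].
$$

Theorem 3 is matched by a single pass. Indeed, $K$ synchronous steps with learning rate $1/L$ and fresh batches of size $B$ satisfy the standard bound $\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2\le2L\Delta/K+\sigma^2/B$ (Ghadimi and Lan, 2013). Hence $O(T(b+b_\star))$ examples suffice.

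To compare the bounds, fix $L,\Delta,\sigma,G,M,H,\eta$ and let $\varepsilon\to0$, with $b$ and $K\ge CT$ polynomial in $1/\varepsilon$. The worst-case requirements of the best admissible rule are as follows. In the first row, the rule must also meet the first-epoch condition of Theorem 3.

| Sampling | Noise | Examples needed | Resulting rate |
|---|---|---|---|
| Epochs | bounded, or bounded variance | $\Theta(\varepsilon^{-2}(b+\varepsilon^{-2}))$ | $n^{-1/4}+(b/n)^{1/2}$ |
| With replacement | bounded | $\Theta(\varepsilon^{-3}(b+\varepsilon^{-2}))$ | $n^{-1/5}+(b/n)^{1/3}$ |
| With replacement | bounded variance | $\widetilde\Theta(\varepsilon^{-4}(b+\varepsilon^{-2}))$ | $n^{-1/6}+(b/n)^{1/4}$, up to logarithms |

The exponents can be read off from a count. Reaching accuracy $\varepsilon$ takes about $D=T(b+b_\star)$ draws. Under sampling with replacement, a later draw then repeats an earlier one with probability about $D/n$. The iterate depends on the repeated examples, and their gradients may all err in one direction by as much as $\varepsilon\Gamma$. Keeping this bias below $\varepsilon$ requires $n\gtrsim\Gamma D$. Theorem 2 shows that smooth losses can produce such a bias against every admissible rule.

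**Remark 1 (The generalization gap).** Run the norm test method on the problem of Theorem 2 with a much smaller stopping threshold $\varepsilon'$. By Lemma 2, it reaches training gradient norm $\varepsilon'$ within $K=O(L\Delta/\varepsilon'^2)$ steps with probability $0.99$. Whenever this $K$ meets the conditions of Theorem 2, the population gradient norm still exceeds $\varepsilon$ with probability $0.97$. Training therefore succeeds while generalization fails.

**Remark 2 (Lipschitz losses).** For finite $G$, the losses in our lower bounds are $O(G+\sqrt{L\Delta})$-Lipschitz. The exponent $1/5$ is thus tight for smooth Lipschitz losses as well.

## 6 Concluding Remarks

For admissible Local SGD on smooth nonconvex losses, the worst-case data requirement is flat in the batch size up to order $\varepsilon^{-2}$ and linear beyond it. The norm test stays within the flat range without being given the noise level. Sampling with replacement costs a further polynomial factor that tuning within this family cannot remove.

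The lower bounds concern the iterates of Local SGD. They do not apply to all learning algorithms, since variance reduction does better. We have not treated momentum, coordinatewise learning rates, or averages of iterates over time. The dimension of our construction is doubly exponential in $T$, and we do not know whether polynomial dimension suffices. Finally, Theorem 1 uses the exact test, and we have not optimized its dependence on $M$ and $H$.

## References

- I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021a.
- I. Amir, Y. Carmon, T. Koren, and R. Livni. Never go full batch (in stochastic convex optimization). *NeurIPS*, 2021b.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- R. Bollapragada, R. Byrd, and J. Nocedal. Adaptive sampling strategies for stochastic optimization. *SIAM Journal on Optimization*, 2018.
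- R. Byrd, G. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 2012.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
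- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- X. Gu, K. Lyu, L. Huang, and S. Arora. Why (and when) does Local SGD generalize better than SGD? *ICLR*, 2023.
- M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- E. Hoffer, I. Hubara, and D. Soudry. Train longer, generalize better. *NeurIPS*, 2017.
- N. Keskar, D. Mudigere, J. Nocedal, M. Smelyanskiy, and P. Tang. On large-batch training for deep learning: Generalization gap and sharp minima. *ICLR*, 2017.
- T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. *NeurIPS*, 2022.
- T. T.-K. Lau, W. Li, C. Xu, H. Liu, and M. Kolar. Communication-efficient adaptive batch size strategies for distributed local gradient methods. arXiv:2406.13936, 2024.
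- Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. *COLT*, 2023.
- T. Lin, S. Stich, K. K. Patel, and M. Jaggi. Don't use large mini-batches, use local SGD. *ICLR*, 2020.
- R. Livni. Making progress based on false discoveries. arXiv:2204.08809, 2022.
- S. McCandlish, J. Kaplan, D. Amodei, and the OpenAI Dota Team. An empirical model of large-batch training. arXiv:1812.06162, 2018.
- S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients. Preprint, 2024.
- A. Sekhari, K. Sridharan, and S. Kale. SGD: The role of implicit regularization, batch-size and multiple-epochs. *NeurIPS*, 2021.
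- S. Stich and S. P. Karimireddy. The error-feedback framework. *Journal of Machine Learning Research*, 2020.
- S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. Preprint, 2025.

# Appendix

## A The Hard Instance

We define the instance in normalized units and rescale it at the end of Appendix B. Its parameters are a multiple $J$ of $12$, real numbers $r\ge1$ and $\nu\in[12,J]$, and an integer $q\in[n]$. We always assume that $J$ exceeds a sufficiently large absolute constant. An example is a uniformly random label $z\in[N]$, where

$$
N\ge100n^2+r^2+10^4J^22^J.
$$

In particular, the training labels are distinct with probability at least $0.99$.

**Auxiliary functions.** Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Thus $0\le\psi'\le3/2$. Set

$$
\phi(t)=\int_0^t\big(1-\psi(|a|-1)\big)\,da,\qquad \Phi(y)=\phi(\|y\|)\frac y{\|y\|},\qquad h_a(y)=\int_0^{\|y\|}\min\{t,a\}\,dt,
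$$

with $\Phi(0)=0$. Then $\phi(t)=t$ on $[-1,1]$, $\phi(t)=3/2$ for $t\ge2$, and $0\le\phi'\le1$.

Let $p$ vanish outside $[0,J]$ and be $12$-periodic on $[0,J]$, with $p(0)=0$ and

$$
p'(t)=\psi(t)-\psi(t-5)-\psi(t-6)+\psi(t-11),\qquad 0\le t\le12.
$$

Then $0\le p\le5$ and $|p'|\le1$. Moreover $p'=1$ on each *plateau* $[12i+1,12i+5]$, $0\le i<J/12$.

**Variables.** A point is $x=(s,\theta,y_0,\dots,y_J)$, where $s\in\mathbb R$, $\theta\in\mathbb R^N$ and $y_j\in(\mathbb R^N)^{\otimes2^j}$. The starting point is $x_0=0$. On the last block, let $\Pi$ be the coordinate projection onto tuples with at least $q$ distinct entries. Let $P_z$ be the coordinate projection onto tuples containing $z$. We abbreviate $v=\Pi y_J$.

**Loss.** Define $f(x;z)=50J+r^2+f_1+\dots+f_6$, where

$$
\begin{aligned}
f_1&=-\int_0^s\big(1-\psi(t-6J)\big)\,dt,\\
f_2&=h_{2r}(\theta)-r\theta_z+\psi(\|\theta\|-2)\,p(s),\\
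f_3&=-\big(1-\psi(s/J-1)\big)\,\phi(y_{0,z}),\\
f_4&=-\psi(s/J-3)\,U(y),\\
f_5&=-6\int_0^{\|y_J\|}\big(\psi(t-1)-\psi(t-12)\big)\,dt-6\int_0^{\|v\|}\big(\psi(t-4)-\psi(t-5J)\big)\,dt,\\
f_6&=\big(\psi(\|v\|/J-2)-\psi(\|v\|/J-6)\big)\,h_\nu(P_zv),
\end{aligned}
$$

and

$$
U(y)=\tfrac12\|\Phi(y_0)\|^2+\sum_{j=1}^{J-1}\big\langle\Phi(y_j),\Phi(y_{j-1})^{\otimes2}\big\rangle+\big(1-\psi(\|y_J\|-2)\big)\big\langle\Phi(y_J),\Phi(y_{J-1})^{\otimes2}\big\rangle.
$$

The terms play the following roles.

- $f_1$ advances a *clock* $s$.
- $f_2$ accumulates gradient noise in $\theta$ and halts the clock on a plateau while $\theta$ is large. Crossing a plateau therefore takes many draws.
- $f_3$ records the drawn labels in $y_0$.
- $f_4$ amplifies the record by repeated tensor squaring, so that a typical tuple of $y_J$ lists many recorded labels.
- $f_5$ pushes $v$ outward.
- $f_6$ lets the listed examples push $v$ back. They form a negligible part of the population, but a fraction at least $q/n$ of the training set.

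## B Proofs of Main Text

### B.1 Technical Lemmas

We use the following form of Bernstein's inequality.

**Lemma 1 (Pinelis, 1994).** *Let $X_i$ be independent centered random vectors in a Hilbert space, with $\|X_i\|\le B$ and $\sum_i\mathbb E\|X_i\|^2\le V$. For $u>0$, with probability at least $1-2e^{-u}$,*

$$
\Big\|\sum_iX_i\Big\|\le\sqrt{2Vu}+\tfrac23Bu.
$$

The next lemma is the training guarantee. Write $A_k=\frac1M\sum_m\mathbb E\|\nabla\widehat F(x_k^m)\|^2$.

**Lemma 2 (Descent).** *Suppose that Assumption 1 holds, that rounds have $H$ steps, and that $\alpha\le1/(10LH)$. Suppose also that, given $S$ and the past, $g_k^m$ has mean $\nabla\widehat F(x_k^m)$ and second moment at most $2\|\nabla\widehat F(x_k^m)\|^2$. Then $\sum_{k<K}A_k\le3\Delta/\alpha$ for every $K$.*

*Proof.* Let $\bar x_k=\frac1M\sum_mx_k^m$ and $E_k=\frac1M\sum_m\mathbb E\|x_k^m-\bar x_k\|^2$. Smoothness and the inequality $2\langle a,a'\rangle\ge\|a'\|^2-\|a-a'\|^2$ give

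$$
\mathbb E\widehat F(\bar x_{k+1})\le\mathbb E\widehat F(\bar x_k)-\frac\alpha2A_k+\frac{\alpha L^2}2E_k+L\alpha^2A_k.
$$

Let $k_0$ be the start of the current round. Then

$$
E_k\le\frac1M\sum_m\mathbb E\|x_k^m-\bar x_{k_0}\|^2\le2\alpha^2H\sum_{j=k_0}^{k-1}A_j.
$$

Hence $L^2\sum_{k<K}E_k\le0.02\sum_{k<K}A_k$. Summing the first inequality and using $\widehat F\ge0$ yields $0.39\,\alpha\sum_{k<K}A_k\le\mathbb E\widehat F(x_0)\le\Delta$. ∎

### B.2 Proof of Theorem 1

Constants in this proof depend only on $M,H,\eta$.

*Step 1: stopping time and distance travelled.* For the analysis, continue the method with exact training gradients after it stops. By (1), Lemma 2 applies. Take $K=\lceil1200\Delta/(\alpha\varepsilon^2)\rceil=O(T)$. By Markov's inequality, the method stops at some $k<K$ with probability at least $0.99$.

Every iterate with $k<K$ lies within $\alpha\sum_{k<K}\sum_m\|g_k^m\|$ of $x_0$. By Cauchy–Schwarz and Lemma 2, this quantity has second moment at most $6M^2\alpha K\Delta$. With probability at least $0.99$, all these iterates therefore lie in a ball $\mathcal B$ about $x_0$ of radius $R=O(\Delta/\varepsilon)$.

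*Step 2: a finite set of possible iterates.* Fix an integer $\bar b\ge b_\star$. For each $(k,m)$, draw an infinite list of uniform indices in advance, and let the batch consist of its first $b_k^m$ entries. Let $I$ be the set of indices among the first $\bar b$ entries of the lists with $k<K$. Then $|I|\le KM\bar b$.

Let $\mathcal X$ consist of all points of $\mathcal B$ that occur as an iterate with $k<K$ for some choice of batch sizes in $[\bar b]$. We have $|\mathcal X|\le(4\bar b)^{KM}$. The set $\mathcal X$ is determined by the lists and by $(z_i)_{i\in I}$. Conditionally on these, the remaining examples are independent with law $\mathbb P$.

*Step 3: concentration on $\mathcal X$.* Put $\zeta(x;z)=\nabla f(x;z)-\nabla F(x)$ and $\xi(x;z)=\zeta(x;z)-\zeta(x_0;z)$. For $x\in\mathcal B$, the vector $\xi(x;z)$ is centered, has second moment at most $4\sigma^2$, and has norm at most

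$$
B=2\min\{G,LR\}=O(\varepsilon\Gamma).
$$

Let $u=KM\log(4\bar b)+6$. Apply Lemma 1, over $i\notin I$, to $\xi(x;z_i)$ and to the centered versions of $\|\xi(x;z_i)\|^2$. Take a union bound over $\mathcal X$, and bound each term with $i\in I$ by $B$ or $B^2$. Since $u=O(KM\bar b)$, with probability at least $0.99$ every $x\in\mathcal X$ satisfies

$$
\Big\|\sum_{i=1}^n\xi(x;z_i)\Big\|=O\big(\sigma\sqrt{nu}+BKM\bar b\big),\qquad \sum_{i=1}^n\|\xi(x;z_i)\|^2=O\big(n\sigma^2+B^2KM\bar b\big).
$$

By Markov's inequality, with probability at least $0.98$ we also have $\|\sum_i\zeta(x_0;z_i)\|\le10\sigma\sqrt n$ and $\sum_i\|\zeta(x_0;z_i)\|^2\le100n\sigma^2$.

The function $\log(4t)/t$ decreases for $t\ge1$, and $\Gamma\ge\sqrt{b_\star}\ge1$. Hence $b_\star\log(4\bar b)\le\bar b\log(4b_\star)\le2\bar b\,\Gamma$. Writing $\rho=KM\bar b\,\Gamma/n$, we obtain, for all $x\in\mathcal X$,

$$
\|\nabla\widehat F(x)-\nabla F(x)\|\le C_0\varepsilon(\sqrt\rho+\rho),\qquad \widehat V(x)\le C_0\varepsilon^2(b_\star+\rho\Gamma). \tag{2}
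$$

Here $C_0\ge1$ does not depend on $\bar b$.

*Step 4: conclusion.* Choose $\bar b=b+\lceil4C_0(b_\star+\Gamma)/\eta^2\rceil$. If $C$ is large enough, the assumption on $n$ gives $\rho\le1/(4C_0)^2$. Work on the intersection of the events above, which has probability at least $0.95$.

Before stopping, every training gradient has norm greater than $\varepsilon/2$. By (2), the size $\bar b$ passes the test at each such iterate in $\mathcal X$. Induction on $k$ shows that all batch sizes used are at most $\bar b$, and that all iterates up to the stopping time belong to $\mathcal X$. The first bound in (2) now gives $\|\nabla F(x_{\rm out})\|\le\varepsilon/2+\varepsilon/2$. ∎

### B.3 Proofs of Theorems 2 and 3

We first check the regularity of the instance in Appendix A.

**Lemma 3 (Regularity).** *Each $f(\cdot;z)$ is nonnegative, $O(\sqrt J+r+\nu)$-Lipschitz, and $\ell$-smooth for an absolute constant $\ell\ge20$. Moreover $f(0;z)=50J+r^2$. The gradient noise has second moment at most $16r^2$ and norm at most $5r+24\nu$. Finally, $\mathbb E\|\nabla f_6\|^2\le1$ everywhere.*

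*Proof.* We have $|U|\le\frac98+\frac{27}8J\le4J$. The six terms vanish at the origin. They are bounded below by $-6J-1$, $-r^2/2$, $-3/2$, $-4J$, $-30J-42$ and $0$, respectively. Hence $f\ge0$.

The terms $f_1,f_2,f_3,f_5$ are $O(1)$-smooth and $O(r)$-Lipschitz. The map $\Phi$ is bounded and has a bounded, Lipschitz derivative, uniformly in the dimension. The trilinear form $\langle a,a'\otimes a''\rangle$ has norm one, and each block occurs in at most two summands of $U$. Thus $U$ is $O(1)$-smooth and $\|\nabla U\|=O(\sqrt J)$. The factor multiplying $U$ has derivative $O(1/J)$ with Lipschitz constant $O(1/J^2)$. So $f_4$ is $O(1)$-smooth and $O(\sqrt J)$-Lipschitz.

The cutoff in $f_6$ obeys the same derivative bounds and is supported on $\|v\|\le7J$. There, $h_\nu(P_zv)$ is $1$-smooth, with value $O(J^2)$ and gradient $O(J)$. So $f_6$ is $O(1)$-smooth. Since $h_\nu(y)\le\|y\|\min\{\nu,\|y\|\}$,

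$$
\|\nabla f_6\|\le12\min\{\nu,\|P_zv\|\}\,\mathbf 1\{\|v\|\le7J\}.
$$

A tuple contains at most $2^J$ labels, so $\mathbb E\|P_zv\|^2\le2^J\|v\|^2/N$. The choice of $N$ gives $\mathbb E\|\nabla f_6\|^2\le1$.

Only $-r\theta_z$, $f_3$ and $f_6$ depend on $z$, and $\|\nabla f_3\|\le2$. The noise therefore has root mean square at most $r+3\le4r$, and norm at most $r+4+24\nu\le5r+24\nu$. ∎

Until the final rescaling, we set $\gamma=2^{-J/10}$ and assume that

$$
n,M\le1/\gamma,\qquad \alpha_k\le\tfrac1{10},\qquad \sum_mb_k^m\ge b,\qquad \sum_k\alpha_k\le J/10\ \text{ in each round}. \tag{3}
$$

Let $k_1$ be the first index at which some worker has $s>J$. Let $k_2$ be the first start of a round at which the common clock is at least $2J$. Either may be infinite, and $k_1\le k_2$.

While $0\le s\le3J$, a local step advances the clock by between $0$ and $2\alpha_k$. By (3), all clocks remain below $3J$ up to and including $k_2$. During this period $y_1,\dots,y_J$ remain zero. The vector $y_0$ is supported on the training labels and has entries in $[0,3]$.

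A draw made by worker $m$ at step $k$ has *weight* $w=\alpha_k/b_k^m$ and *count* $\min\{w/\gamma,1\}$. Let $Q$ be the total count of the draws at steps $k<k_1$.

**Lemma 4 (Progress requires many draws).** *There is an absolute constant $c_0>0$ such that, if $k_1<\infty$, then $Q\ge c_0J\min\{b+r^2,n\}$.*

*Proof.* Step $k$ contributes

$$
\sum_m\min\{\alpha_k/\gamma,b_k^m\}\ge\min\{\alpha_k/\gamma,b\}\ge\alpha_k\min\{n,b\}.
$$

Since $\sum_{k<k_1}\alpha_k\ge J/2$, we get $Q\ge\frac J2\min\{n,b\}$. It remains to prove a bound of the same form with $r^2$ in place of $b$.

Let $R_k$ be the largest clock value among all iterates up to index $k$. Then $R_{k+1}\le R_k+2\alpha_k$. Suppose that $R_k\in[12i+2,12i+5]$ for some $i<J/12$, and that every worker has $\|\theta\|\ge3$. The clocks on this plateau do not move in the local step, and those behind it reach at most $12i+1.2$. Averaging cannot increase the maximum, so $R_{k+1}=R_k$.

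For each $i<J/12$ there is consequently an index $k(i)<k_1$ with $R_{k(i)}\in[12i+2,12i+5]$ at which some worker has $\|\theta\|<3$. The learning rates before $k(0)$ sum to at least $1$, and those between $k(i)$ and $k(i+1)$ sum to at least $9/2$. Take the shortest block of steps immediately before $k(i)$ whose learning rates sum to at least $1$. Its sum is at most $1.1$, so these blocks are disjoint.

We have $\nabla_\theta f=\lambda\theta-re_z$, where

$$
\lambda=\min\{1,2r/\|\theta\|\}+\psi'(\|\theta\|-2)\,p(s)/\|\theta\|\in[0,5]. \tag{4}
$$

Thus $\theta$ stays nonnegative. A local step multiplies it by at least $1-5\alpha_k\ge e^{-10\alpha_k}$ and adds $rwe_z$ for each draw.

Fix one block, and the worker with $\|\theta\|<3$ at its end. For a draw $d$ in the block, with weight $w_d$ and label $z(d)$, set $a_d=w_d/M$ if an averaging follows it within the block. Otherwise set $a_d=w_d$ if this worker made the draw, and $a_d=0$ if not. Then

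$$
\theta\ge e^{-11}r\sum_da_de_{z(d)},\qquad \sum_da_d\ge1,\qquad 0\le a_d\le w_d.
$$

The first inequality implies $\sum_da_d^2\le9e^{22}/r^2$, even when labels repeat.

Let $Q_i$ be the total count of the block. At most $Q_i$ of its draws have weight at least $\gamma$, and the others have total weight at most $\gamma Q_i$. By Cauchy–Schwarz,

$$
1\le3e^{11}\sqrt{Q_i}/r+\gamma Q_i.
$$

Hence $Q_i\ge\min\{r^2/(36e^{22}),\,n/2\}$. Summing over the $J/12$ blocks completes the proof. ∎

Put $\delta=\gamma/(4nM)$. We say that *recording succeeds* if $k_2=\infty$, or if at index $k_2$ at least $q$ indices $i$ satisfy $y_{0,z_i}\ge\delta$.

**Lemma 5 (Recording).**

*(a) Under sampling with replacement, suppose that $q\le n/4+1$ and $c_0J\min\{b+r^2,n\}\ge6q+30$. Then recording succeeds with probability at least $0.99$.*

*(b) Under epoch sampling, suppose that $q=n\le c_0J\min\{b+r^2,n\}$ and that the first $n$ draws have weight at least $\gamma$. Then recording succeeds.*

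*Proof.* Let $W_i$ be the total weight of the draws of index $i$ before $k_1$. Up to $k_2$, the mean of $y_{0,z_i}$ over the workers is nondecreasing. A draw of $i$ with weight $w$ before $k_1$ raises this mean by $w/M$, unless the drawing worker already has $y_{0,z_i}>1$. In the latter case the mean already exceeds $1/M$. So at index $k_2$,

$$
y_{0,z_i}\ge\min\{W_i,1\}/M.
$$

It suffices to show that, when $k_1<\infty$, at least $q$ indices have $W_i\ge\gamma/(4n)$.

In case (b), Lemma 4 shows that at least $n$ draws precede $k_1$. Hence every $W_i$ is at least $\gamma$.

In case (a), reveal the draws one at a time, and regard $W_i$ and $Q$ as running totals. Let $V=\sum_i\min\{W_i/\gamma,1\}$. While $V<q-\frac12$, at most $2q-2\le n/2$ indices have $W_i>\gamma/2$. The count $a\in[0,1]$ of the next draw is fixed before its index is chosen. With conditional probability at least $1/2$, that draw therefore raises $V$ by at least $a/2$. Since

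$$
\tfrac12(1+e^{-a/2})\le1-a/6\le e^{-a/6},
$$

the process $\exp(Q/6-V)$, stopped when $V\ge q-\frac12$, is a nonnegative supermartingale starting at $1$. With probability at least $1-e^{-5}>0.99$, it never reaches $e^5$.

On this event, $Q\ge6q+30$ forces $V\ge q-\frac12$. Lemma 4 provides this bound on $Q$ whenever $k_1<\infty$. The indices with $W_i<\gamma/(4n)$ contribute at most $1/4$ to $V$, so there are at least $q$ others. ∎

For the next two lemmas, suppose that the training labels are distinct, that $k_2<\infty$, and that recording succeeds. These events are determined at index $k_2$. At that index define

$$
u=y_0/\|y_0\|,\qquad u_j=u^{\otimes2^j}.
$$

Let $k_3$ and $k_4$ be the first indices at which some worker has $\|v\|>2J$ and $\|v\|>5J$, respectively.

**Lemma 6 (Structure of the iterates).** *The following statements hold for $k_2\le k<k_4$.*

1. *The workers share $s,y_0,\dots,y_{J-1}$, and $y_j=t_ju_j$ with $t_j\ge0$ for $j<J$. Also $U(y)\ge0$.*
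2. *If $k\le k_3$, they also share $y_J$, and $\|v\|\ge\|y_J\|/2$. If in addition $\|y_J\|\le3$, then $y_J=\|y_J\|u_J$.*
3. *If $k\ge k_3$, each worker's $v$ is nonnegative, is supported on tuples of training labels, and has norm at least $J/10$.*
4. *If $s>6J$, then $t_0\ge1$.*

*Proof.* The squared entries of $u_J$ form the law of $2^J$ independent labels, each equal to $z$ with probability $\langle u,e_z\rangle^2$. For each of the $q$ recorded labels, this probability is at least $\delta^2/(9n)\ge2^{-0.7J}/144$. A union bound gives

$$
\|\Pi u_J\|^2\ge1-n\exp(-2^{0.3J}/144)\ge1/4. \tag{5}
$$

For $s\ge2J$, the term $f_3$ vanishes and $\theta$ does not affect the other variables. The draws then influence $(s,y)$ only through $f_6$, which acts only on $v$ and only when $\|v\|>2J$. Hence the workers agree on $(s,y)$ up to $k_3$.

*Up to $k_3$.* We have $u_j=u_{j-1}^{\otimes2}$. The derivative of $\Phi$ at $tu_j$ is symmetric and maps $u_j$ to $\phi'(t)u_j$. So when all blocks lie on the rays through the $u_j$, the gradient of $U$ in block $j$ is a multiple of $u_j$. For $j<J$ this multiple is nonnegative.

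If $y_J=tu_J$ with $0\le t\le3$, the negative gradient of the loss in the last block is $u_J$ times

$$
\psi(s/J-3)\,\phi(t_{J-1})^2\,\frac{d}{dt}\big[(1-\psi(t-2))\phi(t)\big]+6\psi(t-1). \tag{6}
$$

This is nonnegative for $t\le2$. For $2\le t\le3$ it is at least $6-81/16=15/16$.

Once $\|y_J\|>3$, the last summand of $U$ vanishes, and $y_J$ no longer affects the other variables. Until $k_3$, it then receives only nonnegative multiples of $y_J$ and $\Pi y_J$. Thus $y_J=tu_J+t'\Pi u_J$ with $t,t'\ge0$, and (5) gives $\|v\|\ge\|y_J\|/2$. Throughout, $U\ge0$, so the clock does not decrease. This proves statement 2, and statement 1 up to $k_3$.

*From $k_3$ on.* When $13\le\|v\|\le5J$, a local step has the form

$$
v^+=(I-\alpha_kD)v+6\alpha_k\frac v{\|v\|}. \tag{7}
$$

Here $D$ is the batch mean of the diagonal matrices

$$
D_z=\psi(\|v\|/J-2)\min\Big\{1,\frac\nu{\|P_zv\|}\Big\}P_z+\frac{\psi'(\|v\|/J-2)\,h_\nu(P_zv)}{J\|v\|}\,I. \tag{8}
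$$

Their entries lie in $[0,4]$, and they vanish for $\|v\|\le2J$. So (7) multiplies each coordinate by a number in $[0.6,\,1+6\alpha_k/\|v\|]$. In particular, it preserves signs and support.

Consider a round in this phase, starting from $k_3$ in the case of the first such round. The workers share $v$, and its norm does not decrease, until it exceeds $2J$. Suppose this happens, and let $v^*$ be the common value from which the next step is taken. Then $\|v^*\|\le5J$.

For the rest of the round, each worker has $\|v^m\|\ge J$, because a step from above $2J$ retains at least $0.6$ of the norm and a step from below $2J$ loses nothing. By (3), it follows that $0\le v^m\le e^{0.6}v^*\le2v^*$. Therefore

$$
\langle v^m,v^*\rangle\ge\|v^m\|^2/2\ge J^2/2.
$$

The average at the end of the round thus has norm at least $J^2/(2\|v^*\|)\ge J/10\ge13$. Induction over rounds proves statement 3. The last summand of $U$ stays zero, so statement 1 persists.

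*Growth of $t_0$.* The clock advances by at most $(1+\frac3{2J}\cdot4J)\alpha_k\le0.7$ per step, and by exactly $\alpha_k$ from any $s\in[4J,6J]$. When $s>6J$, the steps taken from this interval therefore have total learning rate at least $2J-1$. Each of them multiplies $t_0$ by at least $1+\alpha_k\ge e^{\alpha_k/2}$ as long as $t_0\le1$. Since $t_0$ is nondecreasing and starts at or above $\delta\ge2^{-0.3J}/4$, we get $t_0\ge\min\{1,\delta e^{J-1/2}\}=1$. ∎

**Lemma 7 (Confinement).**

*(a) Under sampling with replacement, suppose that $q\ge24n/\nu$ and $\nu\le J/\Lambda$. Conditionally on the history up to $k_2$, we have $k_4>K$ with probability at least $0.99$.*

*(b) If $q=n$, then $k_4=\infty$ for every sequence of later draws.*

*Proof.* A local step from $\|v\|\le3J$ ends at norm at most $3J+1$. Suppose instead that $3J\le\|v\|\le5J$, and put $\pi_z=\|P_zv\|^2/\|v\|^2$. Every tuple in the support of $v$ contains at least $q$ distinct training labels, so

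$$
\frac1n\sum_{i=1}^n\pi_{z_i}\ge\frac qn. \tag{9}
$$

Since $\nu\le\|v\|$, formula (8) gives $\langle D_zv,v\rangle\ge\nu\pi_z\|v\|$. Also $\|(I-\alpha_kD)v\|^2\le\|v\|^2-\alpha_k\langle Dv,v\rangle$, because $\alpha_kD$ is diagonal with entries in $[0,1]$. Let $\hat\pi\in[0,1]$ be the batch mean of $\pi_z$. Then (7) yields

$$
\|v^+\|\le\|v\|+\alpha_k\big(6-\nu\hat\pi/2\big). \tag{10}
$$

In case (b), (9) forces $\hat\pi=1$. As $\nu\ge12$, the norm does not increase in (10). Averaging cannot increase the largest norm, so all norms stay at most $3J+1$.

In case (a), use (9), (10) and $e^{-a}\le1-a/2$ on $[0,1]$. Conditionally on the past and on the rule's choices,

$$
\mathbb E\,e^{(\|v^+\|-\|v\|)/\nu}\le e^{6\alpha_k/\nu}\Big(1-\frac{\alpha_kq}{4n}\Big)\le1.
$$

Define

$$
\Psi_k=\frac1M\sum_m\exp\Big(\frac{\|v_k^m\|-3J-1}\nu\Big).
$$

By convexity, averaging does not increase $\Psi$. Before $k_4$, its conditional expectation therefore grows by at most $1$ per step. Since $\Psi_{k_2}\le1$, its expectation at $\min\{k_4,k_2+K\}$ is at most $K+1$. On the other hand,

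$$
\Psi_{k_4}\ge e^{(2J-1)/\nu}/M\ge e^\Lambda/M\ge200K.
$$

Markov's inequality proves the claim. ∎

**Lemma 8 (The population gradient stays large).** *Suppose that the training labels are distinct and recording succeeds. Set $k_4=\infty$ if $k_2=\infty$. Then $\|\nabla F(x_k^m)\|\ge1/2$ for all $k<k_4$ and all $m$.*

*Proof.* If $\|\theta\|\ge2$, then (4) gives $\|\nabla_\theta F\|\ge2-r/\sqrt N\ge1$.

Suppose next that $\|\theta\|<2$ and $s\le6J$. Then $f_2$ does not contribute to $\partial_sF$, and $f_4$ contributes a nonpositive amount because $U\ge0$. Thus $\partial_sF\le-1+9/(4J)\le-1/2$.

It remains to treat $s>6J$. Here Lemma 6 applies and $t_0\ge1$. There are four cases.

- Some $t_j$ with $j<J$ is less than $1$. For the first such $j$, the derivative of $F$ along $u_j$ is at most $-\phi(t_{j-1})^2\le-1$.
- All $t_j$ with $j<J$ are at least $1$, and $\|y_J\|\le3$. With $t=\|y_J\|$, the quantity (6) is at least $1-\psi(t-1)+6\psi(t-1)\ge1$ for $t\le2$, and at least $15/16$ otherwise.
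- $\|y_J\|>3$ and $\|v\|<5$. Then $k<k_3$, so $\|y_J\|<10$. The first integral in $f_5$ gives derivative $-6$ along $y_J/\|y_J\|$, and no term gives a positive derivative in that direction.
- $5\le\|v\|\le5J$. Along $v/\|v\|$, the term $f_5$ has derivative at most $-6$. The only other contribution comes from $\mathbb Ef_6$, and it is at most $1$ by Lemma 3.

In each case $\|\nabla F\|\ge1/2$. ∎

*Proof of Theorems 2 and 3.* Let $c_1=1/(2000\ell)$. Take $J$ to be the largest multiple of $12$ not exceeding $c_1T$, and let $r=c_1\sigma/\varepsilon$. For Theorem 2, set

$$
\nu=\min\{c_1G/\varepsilon,\ J/\Lambda\},\qquad q=\lceil24n/\nu\rceil.
$$

For Theorem 3, set $\nu=12$, $q=n$ and $G=\sigma$.

If $c$ is small enough, the hypotheses make $J$ as large as required. They also give $J\ge c_1T/2$, $r\ge1$, $n,M\le2^{J/10}$ and $\nu\le c_1G/\varepsilon$. For Theorem 2 they give $\nu\ge96$, and hence $q\le n/4+1$ and $q\le n$.

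Use the rescaled loss

$$
x\longmapsto\frac{16\ell\varepsilon^2}L\,f\Big(\frac{Lx}{4\ell\varepsilon};z\Big).
$$

It is nonnegative and $L$-smooth, and its gradient is $4\varepsilon$ times the normalized gradient. Since $\sigma^2\le L\Delta$, we have $r^2\le c_1T$. Its initial risk is therefore at most $16\cdot51\,\ell c_1\Delta\le\Delta$. By Lemma 3, its noise has second moment at most $256\varepsilon^2r^2\le\sigma^2$ and norm at most $4\varepsilon(5r+24\nu)\le G$. So Assumptions 1 and 2 hold.

In normalized coordinates, the learning rate is $L\alpha_k/\ell\le1/10$. Its sum over a round is at most $cT/\ell\le J/10$. Thus (3) holds.

For Theorem 2, we have $b+r^2\ge c_1^2(b+b_\star)$ and $\nu\ge\frac{c_1}2\min\{G/\varepsilon,T/\Lambda\}$. For small $c$, the assumed bound on $n$ therefore implies

$$
c_0J(b+r^2)\ge216n/\nu+36\ge6q+30.
$$

Also $c_0Jn\ge6q+30$, since $J$ is large. Lemmas 5(a) and 7(a) apply. With probability at least $0.97$, the labels are distinct, recording succeeds, and $k_4>K$.

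For Theorem 3, small $c$ gives $c_0J\min\{b+r^2,n\}\ge n$. The first $n$ draws have normalized weight at least $e^{-cT}/\ell\ge\gamma$. By Lemmas 5(b) and 7(b), recording succeeds and $k_4=\infty$ whenever the labels are distinct. This has probability at least $0.99$.

In both cases, Lemma 8 shows that every iterate in the stated range has rescaled population gradient norm at least $2\varepsilon$. ∎
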